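\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\HPhi}{H_{\Phi}}
\newcommand{\mt}[1]{\boldsymbol{#1}}
\newcommand{\nortr}{\overline{\operatorname{tr}}\,}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\defeq}{\triangleq}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}

\title{Matrix Ribbons beyond Scalar Ribbons:\\ Strong Data Processing and Non-Interactive Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that matrix $\Phi$-entropy rules out non-interactive simulations that no scalar $\Phi$-ribbon can rule out. We construct finite sources $\sS$ and $\sT$ such that $\sS$ is at least as dependent as $\sT$ according to every scalar $\Phi$-ribbon, and $\sS$ can simulate every pair of bits that $\sT$ can. Yet every pair generated locally from any number of copies of $\sS$ is at total variation distance close to $1$ from $\sT$. The scalar strong data processing constant of $\sT$ is close to $0$ while its matrix constant is close to $1$, both for $t^p$ with a suitable $p$ near $1$ and for $t\log t$ on a suitable compact interval. We also prove that, among functions in the scalar subadditivity class that are smooth with $\Phi''>0$ on a compact interval, only the quadratics have equal matrix and scalar ribbons for all sources. For $t\log t$ on the whole half-line, equality remains open. In that case we show that the two constants are comparable for sources of bounded density, uniformly in the alphabets and the matrix dimension.
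\end{abstract}

\section{Introduction}

For a pair of finite random variables $(X,Y)$ and a convex function $\Phi$, the \emph{matrix $\Phi$-ribbon} of Wang and Gohari \cite{WG1} is
\[
\fR^M_\Phi(X;Y)\defeq\Big\{(\lambda_1,\lambda_2)\in[0,1]^2:\ \lambda_1\HPhi(\E[\mt F|X])+\lambda_2\HPhi(\E[\mt F|Y])\le \HPhi(\mt F)\quad\forall \mt F\Big\},
\]
where $\mt F$ ranges over matrix-valued functions of every dimension. Dimension one gives the scalar $\Phi$-ribbon $\fR_\Phi$ of Beigi and Gohari \cite{BG18}, so $\fR^M_\Phi\subseteq\fR_\Phi$. For $\Phi$ in the matrix subadditivity class, both regions are unchanged by independent repetition and grow under local operations. Hence both give necessary conditions for \emph{non-interactive simulation} \cite{KA}, in which two parties convert copies of one source into another source without communicating. In the simplest cases matrices add nothing. The ribbons agree for $\Phi(t)=t^2$, and the matrix and scalar strong data processing inequality (SDPI) constants agree for the doubly symmetric binary source \cite{WG1}.

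We address the following question: \emph{can a matrix ribbon forbid a simulation that all scalar ribbons together allow?}

Earlier work compares matrices and scalars for one functional at a time. Wang and Gohari \cite{WG2} give examples in which the matrix SDPI constant is the larger one. Quantum auxiliary systems also help in maximizing a difference of mutual informations over two channels \cite{BG14}, and Stav \cite{Stav} proves a strict dimension hierarchy for that problem. The latter paper records the single-channel question for the matrix subadditivity class as open.

We begin with a classification on compact domains. Suppose $\Phi$ is smooth on a compact interval, with $\Phi''>0$ and $1/\Phi''$ concave. Then the two ribbons agree for all sources if and only if $\Phi$ is quadratic (Theorem~\ref{thm:class}). This applies to $t\log t$ and to $t^p$, $1<p<2$, on any compact subinterval of $(0,\infty)$.

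Our main result, Theorem~\ref{thm:main}, answers the question above. We construct sources $\sS$ and $\sT$ for which the simulation of $\sT$ from $\sS$ is allowed by the scalar ribbon of every convex function, including the hypercontractivity (HC) ribbon. It is also allowed by every test based on binary outputs. However, the matrix SDPI constant is nearly $0$ for $\sS$ and nearly $1$ for $\sT$, and every attempted simulation has total variation error nearly $1$. Here $\Phi$ may be a power $t^p$ on $[0,\infty)$ with $p$ near $1$, which lies in the matrix subadditivity class. It may also be $t\log t$ on a long compact interval. The exponent and the interval depend on the desired accuracy.

Finally, we consider $t\log t$ on the whole half-line, which gives the HC ribbon itself. We do not decide whether its matrix and scalar versions always agree. We prove two upper bounds that limit any gap (Theorem~\ref{thm:kl}).

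Our test matrix $xx^{\mathsf T}$, and the use of hypercontractivity to defeat scalar tests, come from separations between quantum and classical one-way communication \cite{GKKRW,KR}. The source in Theorem~\ref{thm:class} is modeled on hidden matching, and $\sT$ is a discrete analogue of the vector-in-subspace problem. The source $\sS$ is a one-dimensional additive-noise model, built to dominate all scalar tests of $\sT$ while keeping a small matrix constant.

\section{Preliminaries}

Logarithms are natural. A \emph{source} is a pair of finite random variables.

\subsection{Scalar and matrix $\Phi$-ribbons}

Let $\Phi$ be continuous and convex on an interval. Let $\mt F$ be a random Hermitian $d\times d$ matrix with spectrum in that interval. With $\nortr=\operatorname{tr}/d$, the matrix $\Phi$-entropy \cite{CT} is
\[
\HPhi(\mt F)\defeq\nortr\big(\E[\Phi(\mt F)]-\Phi(\E[\mt F])\big).
\]
Conditional expectation does not increase it, and $\HPhi(\mt F)=\HPhi(\E[\mt F|X])+\HPhi(\mt F|X)$, where the last term is the average entropy under the conditional laws.

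The constant $\eta^M_\Phi(X;Y)$ is the least $c$ such that $\HPhi(\E[\mt F|Y])\le c\,\HPhi(\mt F)$ for all $\mt F=\mt F(X)$ of all dimensions. Restricting to $d=1$ defines $\eta_\Phi(X;Y)$. Every point of $\fR^M_\Phi$ satisfies $\lambda_1+\eta^M_\Phi\lambda_2\le1$.

Let $\mathscr F$ be the class of smooth $\Phi$ with $\Phi''>0$ and $1/\Phi''$ concave. For $\Phi\in\mathscr F$, the constant $\eta_\Phi$ is the infimum of $(1-\lambda_1)/\lambda_2$ over the points of $\fR_\Phi$ with $\lambda_2>0$; see \cite[Theorem 20]{BG18} and \cite[Theorem 1]{WG2}. Therefore
\begin{equation}\label{eq:slope}
\eta_\Phi(X;Y)<\eta^M_\Phi(X;Y)\quad\Longrightarrow\quad \fR^M_\Phi(X;Y)\subsetneq\fR_\Phi(X;Y).
\end{equation}

Let $\mathscr F_M$ be the matrix subadditivity class, consisting of those $\Phi$ for which $\mt F\mapsto\HPhi(\mt F)$ is convex in every dimension. It contains $t\log t$ and $t^p$ for $1<p\le2$ \cite{CT,CH}, and hence their restrictions to subintervals. For this class, $\eta^M_\Phi$ is the boundary slope of the matrix ribbon \cite{WG2}. We need only the following known consequence, whose proof we recall.

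\begin{lemma}\label{lem:tensor}
Suppose $\Phi\in\mathscr F_M$. If $(X',Y')$ is obtained from independent copies of $(X,Y)$ by local channels, then $\eta^M_\Phi(X';Y')\le\eta^M_\Phi(X;Y)$.
\end{lemma}
\begin{proof}
Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent with constants at most $\eta$. For $\mt F=\mt F(X_1,X_2)$, the chain rule and then convexity give
\begin{align*}
\HPhi(\E[\mt F|Y_1Y_2])&\le\eta\HPhi(\E[\mt F|X_1])+\eta\HPhi(\E[\mt F|Y_1X_2]\,|\,Y_1)\\
&\le\eta\HPhi(\E[\mt F|X_1])+\eta\HPhi(\mt F|X_1)=\eta\HPhi(\mt F).
\end{align*}
Local channels act on test functions by conditional expectation, so they cannot increase the constant.
\end{proof}

We also use the Bonami--Beckner inequality \cite{OD}. For $f$ on the uniform cube $\{\pm1\}^n$,
\begin{equation}\label{eq:bonami}
\sum_{E\subseteq[n]}\rho^{|E|}\widehat f(E)^2\le\|f\|_{1+\rho}^2,\qquad 0\le\rho\le1 .
\end{equation}

\subsection{Matrix Bregman divergence}

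Define
\[
D(\mt A\|\mt\Sigma)\defeq\nortr\big(\Phi(\mt A)-\Phi(\mt\Sigma)-\Phi'(\mt\Sigma)(\mt A-\mt\Sigma)\big).
\]
This is nonnegative and convex in $\mt A$. Moreover $\HPhi(\mt F)\le\E[D(\mt F\|\mt\Sigma)]$, with equality at $\mt\Sigma=\E[\mt F]$. By continuity, it suffices to prove upper bounds on $\eta^M_\Phi$ for positive definite $\mt F$.

\begin{lemma}\label{lem:bregman}
Let $\Phi(t)=t^p$ on $[0,\infty)$ with $1<p<2$, or $\Phi(t)=t\log t$ on $[1,M]$. Put $\omega(\lambda)=\lambda^{p-1}$ in the first case and $\omega(\lambda)=M\lambda$ in the second. For positive definite $\mt A,\mt B,\mt\Sigma$ with spectra in the domain:
\begin{enumerate}[\rm(i)]
\item $D(\mt A\|\mt\Sigma)\le7D\big(\tfrac12(\mt A+\mt\Sigma)\,\|\,\mt\Sigma\big)$.
\item If $\mt\Sigma=\theta\mt A+(1-\theta)\mt B$ with $0<\theta\le\frac12$, then $D(\mt B\|\mt\Sigma)\le6\theta D(\mt A\|\mt\Sigma)$.
\item $D\big(\mt\Sigma+\lambda(\mt A-\mt\Sigma)\,\|\,\mt\Sigma\big)\le\lambda\,\omega(\lambda)D(\mt A\|\mt\Sigma)$ for $0\le\lambda\le1$.
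\end{enumerate}
\end{lemma}
Appendix~\ref{app:bregman} contains the proof.

\section{Ribbons on a compact domain}

\begin{theorem}\label{thm:class}
Suppose $\Phi\in\mathscr F$ is defined on a nondegenerate compact interval, and is smooth with $\Phi''>0$ up to the endpoints. Then $\fR^M_\Phi=\fR_\Phi$ for every source if and only if $\Phi$ is quadratic. If $\Phi$ is not quadratic, then $\eta_\Phi<\eta^M_\Phi$ for some source with $p_{XY}\le2p_Xp_Y$.
\end{theorem}

\begin{proof}
For quadratic $\Phi$, the entropy $\HPhi(\mt F)$ is a multiple of the sum of the variances of the real and imaginary parts of the entries. Scalar inequalities then apply entry by entry.

Suppose $\Phi$ is not quadratic, and set
\[
\kappa\defeq\sup_{a\ne b}\frac{\Phi''(a)(b-a)^2}{2D(b\|a)} .
\]
This is finite. Taking $a$ to maximize $\Phi''$ and $b$ with $\Phi''(b)<\Phi''(a)$ shows that $\kappa>1$.

Let $X$ be uniform on $\{\pm1\}^n$, and let $Y=(\{i,j\},\epsilon)$. Here $\{i,j\}$ is an independent uniform pair of distinct indices, and $\epsilon$ is a sign with conditional mean $\theta X_iX_j$, where $0<\theta\le1$. Then $p_{XY}\le2p_Xp_Y$, and
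\begin{equation}\label{eq:parity}
\E[\mt F|Y]=\E[\mt F]+\theta\epsilon\,\E[X_iX_j\mt F].
\end{equation}

\emph{Scalar tests.} Let $f$ have mean $\mu$ and variance $V>0$, and put $W=\sum_{i<j}\widehat f(\{i,j\})^2$. By \eqref{eq:parity} and the uniform continuity of $\Phi''$,
\[
\HPhi(\E[f|Y])=(1+o(1))\,\theta^2\binom n2^{-1}\frac{\Phi''(\mu)}2W\qquad(\theta\to0),
\]
uniformly in $f$. Since $1/\Phi''$ is concave, $\Phi''\ge\Phi''(\mu)$ on at least one whole side of $\mu$. Let $u$ be the part of $|f-\mu|$ on that side and $u'$ the remaining part. Write $\E[u^2]=\beta V$. Then
\[
\HPhi(f)\ge\frac{\Phi''(\mu)}2\Big(\beta+\frac{1-\beta}\kappa\Big)V .
\]
Also $\|u'\|_1=\|u\|_1\le\sqrt{\beta V}$. By \eqref{eq:bonami} with $\rho=1/3$ and H\"older's inequality,
\[
\sqrt W\le\|u\|_2+3\|u'\|_{4/3}\le\|u\|_2+3\|u'\|_1^{1/2}\|u'\|_2^{1/2}\le4\beta^{1/4}\sqrt V .
\]
Together with $W\le V$, this gives, for every $n$,
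\[
\limsup_{\theta\to0}\ \theta^{-2}\binom n2\eta_\Phi\ \le\ \kappa'\defeq\max_{0\le\beta\le1}\frac{\min\{1,16\sqrt\beta\}}{\beta+(1-\beta)/\kappa}.
\]
The fraction is continuous and is less than $\kappa$ at every $\beta$. Thus $\kappa'<\kappa$.

\emph{A matrix test.} Fix $a\ne b$ in the domain and take $\mt F(x)=a\mt I+(b-a)xx^{\mathsf T}/n$. Its mean is $a_n\mt I$, where $a_n=a+(b-a)/n$, and
\[
\HPhi(\mt F)\le\E[D(\mt F\|a\mt I)]=D(b\|a)/n.
\]
By \eqref{eq:parity}, $\E[\mt F|Y]$ has the two eigenvalues $a_n\pm\theta(b-a)/n$, and all others equal $a_n$. Hence
\[
\liminf_{\theta\to0}\ \theta^{-2}\binom n2\eta^M_\Phi\ \ge\ \frac{n-1}n\cdot\frac{\Phi''(a_n)(b-a)^2}{2D(b\|a)} .
\]
The right side can be made arbitrarily close to $\kappa$. For suitable $a,b,n$ and small $\theta$ we obtain $\eta_\Phi<\eta^M_\Phi$, and \eqref{eq:slope} applies.
\end{proof}

\begin{remark}\label{rem:unbounded}
The denominator defining $\kappa'$ is at least $\sqrt{\beta/\kappa}$, so $\kappa/\kappa'\ge\sqrt\kappa/16$. For $t\log t$ on $[1,M]$, the choice $a=1$, $b=M$ shows that $\kappa\to\infty$ as $M\to\infty$. The ratio $\eta^M_\Phi/\eta_\Phi$ is therefore unbounded over these intervals, even when $p_{XY}\le2p_Xp_Y$.
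\end{remark}

\section{Matrix ribbons and non-interactive simulation}

Theorem~\ref{thm:class} leaves room for the scalar ribbon of some other function to recover the missing obstruction. The next theorem shows that this is not always possible.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every sufficiently large integer $m$, there are sources $\sS$ and $\sT$ with the following properties.
\begin{enumerate}[\rm(i)]
\item For every continuous convex $\Phi$ on an interval,
\[
\fR_\Phi(\sS)\subseteq\fR_\Phi(\sT)\qquad\text{and}\qquad\eta_\Phi(\sT)\le\eta_\Phi(\sS).
\]
Moreover, for every $N$, each pair of bits obtainable by local channels from $N$ copies of $\sT$ is obtainable from $N$ copies of $\sS$.
\item For $\Phi(t)=t^{1+1/m}$ on $[0,\infty)$, and also for $\Phi(t)=t\log t$ on $[1,2^{m^2}+1]$,
\[
\eta^M_\Phi(\sS)\le\frac Cm\qquad\text{and}\qquad\eta^M_\Phi(\sT)\ge1-\frac{C\log m}m .
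\]
\item Every pair obtained by local channels from any number of copies of $\sS$ has total variation distance at least $1-C/m$ from $\sT$.
\end{enumerate}
\end{theorem}

\begin{remark}
For the functions in (ii), parts (i) and (ii) give $\eta_\Phi(\sT)\to0$ and $\eta^M_\Phi(\sT)\to1$. This is the largest separation possible for constants in $[0,1]$.
\end{remark}

Throughout the construction we use
\[
R=m^3,\qquad L=m^4,\qquad K=L^3,\qquad n=2^{m^2}.
\]

\subsection{An order that controls all scalar ribbons}

\begin{definition}
Let $\sS=(X',Y')$ and $\sT=(X,Y)$ be sources on $[N_1]\times[N_2]$ with uniform marginals. We write $\sS\succeq\sT$ if, for all $A\subseteq[N_1]$ and $B\subseteq[N_2]$,
\[
\Pr(X\in A,\ Y\in B)\le\Pr(X'\le|A|,\ Y'\le|B|).
\]
\end{definition}

This is the concordance order \cite{Tchen}, required for every relabeling of $\sT$.

\begin{lemma}\label{lem:order}
If $\sS\succeq\sT$, then all the assertions of Theorem~\ref{thm:main}{\rm(i)} hold.
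\end{lemma}

\begin{proof}
Write $a^\downarrow$ for the nonincreasing rearrangement of a function $a$. For every supermodular $J$ and all real functions $a,b$,
\begin{equation}\label{eq:super}
\E[J(a(X),b(Y))]\le\E[J(a^\downarrow(X'),b^\downarrow(Y'))].
\end{equation}
Indeed, on a finite grid $J(s,t)$ is a function of $s$, plus a function of $t$, plus a nonnegative combination of products $1[s\ge s_i]1[t\ge t_j]$.

\emph{Ribbons.} Fix $\lambda_1,\lambda_2\ge0$ and a nonconstant $f=f(X,Y)$. After moving $f$ slightly toward its mean, we may assume that its values are interior to the domain. Put $a=\E[f|X]$ and $b=\E[f|Y]$. With $\Phi'$ the right derivative, define
\[
\zeta=\lambda_1\Phi'(a(X))+\lambda_2\Phi'(b(Y)),\qquad\zeta'=\lambda_1\Phi'(a^\downarrow(X'))+\lambda_2\Phi'(b^\downarrow(Y')).
\]
By \eqref{eq:super}, $\E[\psi(\zeta)]\le\E[\psi(\zeta')]$ for all convex $\psi$. Strassen's theorem \cite{Strassen} gives a coupling with $\E[\zeta'|\zeta]=\zeta$. Extend it to a Markov chain $(X,Y)\to\zeta\to\zeta'\to(X',Y')$, and let $f'=\E[f|X',Y']$. Then
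\[
\E[f']=\E[f],\qquad\HPhi(f')\le\HPhi(f),\qquad\E[f'\zeta']=\E[f\zeta].
\]
Bounding $\Phi$ below by its tangents at $a^\downarrow$ and $b^\downarrow$ yields
\[
\lambda_1\HPhi(\E[f'|X'])+\lambda_2\HPhi(\E[f'|Y'])\ge\lambda_1\HPhi(a)+\lambda_2\HPhi(b)+\E[f'\zeta']-\E[f\zeta].
\]
So a violation of the ribbon inequality for $\sT$ gives one for $\sS$.

\emph{SDPI constants.} For $f=f(X)$ and $b=\E[f|Y]$, the same tangent bound and \eqref{eq:super} give
\[
\HPhi(\E[f^\downarrow(X')|Y'])-\HPhi(b)\ge\E[f^\downarrow(X')\Phi'(b^\downarrow(Y'))]-\E[f(X)\Phi'(b(Y))]\ge0,
\]
while $\HPhi(f^\downarrow)=\HPhi(f)$.

\emph{Bits.} Let $f$ and $g$ be the conditional probabilities that the two parties output $1$. Flipping one bit if necessary, assume that their covariance is nonnegative. Replace the copies of $\sT$ by copies of $\sS$ one at a time. At each step, rearrange $f$ and $g$ in that coordinate, for every fixed value of the other coordinates. The means are preserved, and by \eqref{eq:super} the covariance does not decrease. Finally, mix $f$ with its mean to lower the covariance to its original value.
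\end{proof}

\subsection{The target}

Let $X\in\{\pm1\}^n$, $h\in[K]^n$ and $r\in\{\pm1\}^K$ be independent and uniform. Define $\sT=(X,Y)$ by
\[
Y=(h,s),\qquad s_i=X_ir_{h_i}.
\]
Thus $Y$ splits the coordinates into $K$ blocks and reveals $X$ up to one sign per block. Both marginals are uniform, and $r$ is independent of $Y$.

\begin{lemma}\label{lem:variance}
Let $a=\Pr(X\in A)>0$, $\ell=\log(e/a)$ and $V_A=\Var(\Pr(X\in A|Y))$. If $L\ge256$, then
\[
V_A\le\begin{cases}50a^2\ell^2/K,&\ell\le8L,\\ a\big(e^{(1-8L)/3}+2e^{-K/8}\big),&\ell>8L.\end{cases}
\]
\end{lemma}

\begin{proof}
For $E\subseteq[n]$, we have $\E[\prod_{i\in E}X_i|Y]=\prod_{i\in E}s_i$ if each block meets $E$ in an even number of points, and $0$ otherwise. These functions are orthogonal. The evenness event has probability $\E[\prod_{i\in E}r_{h_i}]=\E[\xi^{|E|}]$, where $\xi=(r_1+\dots+r_K)/K$. Therefore
\[
V_A\le\E[w(|\xi|)],\qquad w(\rho)\defeq\sum_{|E|\ge2}\rho^{|E|}\widehat{1_A}(E)^2 .
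\]
By \eqref{eq:bonami}, $w(\rho)\le a^{2/(1+\rho)}\le a^2e^{2\rho\ell}$.

The function $w(\rho)/\rho^2$ is nondecreasing. Treating $\rho\le1/\ell$ and $\rho>1/\ell$ separately gives $w(\rho)\le a^2\rho^2\ell^2e^{2+2\rho\ell}$. We also have $\E[\xi^4]\le3/K^2$ and $\E[e^{4\ell|\xi|}]\le2e^{8\ell^2/K}$. For $\ell\le8L$, the Cauchy--Schwarz inequality now gives
\[
V_A\le\sqrt6\,e^{2+256/L}a^2\ell^2/K\le50a^2\ell^2/K.
\]
For $\ell>8L$, use $V_A\le a^{4/3}+a\Pr(|\xi|>1/2)$ and Hoeffding's inequality.
\end{proof}

\subsection{The source}

Let $Z$ have the logistic distribution function $\Lambda(t)=1/(1+e^{-t})$. Let $V$ be $Z$ plus independent noise uniform on $[-L,L]$. Quantize $Z$ and $V$, in increasing order, into $2^n$ and $(2K)^n$ equally likely intervals respectively. The resulting pair is $\sS$.

\begin{lemma}\label{lem:dominate}
For all sufficiently large $m$, we have $\sS\succeq\sT$.
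\end{lemma}

\begin{proof}
Let $A$ and $B$ have probabilities $a,b\in(0,1)$ under $\sT$. Complementing both sets and using the symmetry of $(Z,V)$, we may assume $a\le1/2$. Choose $\alpha\le0$ and $v$ with $\Lambda(\alpha)=a$ and $\Pr(V\le v)=b$. Put $I=[v-L,v+L]$. Then
\[
b=\frac1{2L}\int_I\Lambda(t)\,dt,\qquad c\defeq\Pr(Z\le\alpha,V\le v)=\frac1{2L}\int_I\min\{a,\Lambda(t)\}\,dt .
\]
We must show that $\Pr(X\in A,Y\in B)\le c$. If $\alpha\notin I$, then $c=\min\{a,b\}$ and we are done.

Suppose $\alpha\in I$. Set $\tau=\min\{v+L,0\}$ and $u=\tau-\alpha\in[0,2L]$. The function $\min\{a,\Lambda\}-a\Lambda$ is nonnegative. It is at least $a/(2e)$ on $[\alpha-1,\alpha+1]$, and at least $a/2$ on $[\alpha,\tau]$. Hence
\begin{equation}\label{eq:copula}
c-ab\ge\frac a{2L}\max\Big\{\frac1{2e},\frac u2\Big\}\ge\frac{a(1+u)}{15L}.
\end{equation}
On the other hand, $\Pr(X\in A,Y\in B)-ab\le\sqrt{bV_A}$. We have $b\le e^\tau$. Since $a\ge e^\alpha/2$, we also have $\ell\le2+u+|\tau|$.

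If $\ell\le8L$, Lemma~\ref{lem:variance} gives
\[
\sqrt{bV_A}\le a\sqrt{50/L^3}\;e^{-|\tau|/2}(2+u+|\tau|)\le a\sqrt{50/L^3}\,(2+u).
\]
If $\ell>8L$, we use $b\le e^{\alpha+u}\le2ae^{2L}$ to get
\[
bV_A\le2a^2e^{2L}\big(e^{(1-8L)/3}+2e^{-L^3/8}\big).
\]
In both cases, $\sqrt{bV_A}$ is at most the right side of \eqref{eq:copula} once $L$ exceeds an absolute constant.
\end{proof}

The next lemma makes no reference to the matrix dimension. An observation of $V$ confines $Z$ to a long window, and we show that almost all of the retained entropy comes from near the two ends of that window.

\begin{lemma}\label{lem:source}
For $\Phi$ and $\omega$ as in Lemma~\ref{lem:bregman} and all sufficiently large $m$,
\[
\eta^M_\Phi(\sS)\le42\Big(\frac RL+\omega(4e^{-R})\Big).
\]
\end{lemma}

\begin{proof}
It suffices to bound $\HPhi(\E[\mt F|V])$ for positive definite step functions $\mt F=\mt F(Z)$. Write $\mt\Sigma=\E[\mt F]$ and $\omega=\omega(4e^{-R})$. For $J\subseteq\R$, let
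\[
\mt F_J=\E[\mt F|Z\in J],\qquad\Delta(J)=\Pr(Z\in J)D(\mt F_J\|\mt\Sigma),\qquad\nu(J)=\E\big[1_{Z\in J}D(\mt F\|\mt\Sigma)\big].
\]
The measure $\nu$ has total mass $\HPhi(\mt F)$. By convexity, $\Delta\le\nu$, and $\Delta$ is subadditive on disjoint sets. With $I_v=[v-L,v+L]$,
\begin{equation}\label{eq:windows}
\HPhi(\E[\mt F|V])=\frac1{2L}\int_\R\Delta(I_v)\,dv .
\end{equation}

Call $J$ a \emph{left tail interval} if it has length at least $2L$, possibly infinite, and its right endpoint $t$ is at most $1$. Split it into $J_0=(t-R,t]$ and $J_1=J\setminus J_0$. Then
\[
\lambda\defeq\Pr(Z\in J_1|Z\in J)\le\Lambda(t-R)/\Lambda(t)\le4e^{-R}.
\]
The matrix $\frac12(\mt F_J+\mt\Sigma)$ is the average of $\mt\Sigma+(1-\lambda)(\mt F_{J_0}-\mt\Sigma)$ and $\mt\Sigma+\lambda(\mt F_{J_1}-\mt\Sigma)$. Convexity and parts (i) and (iii) of Lemma~\ref{lem:bregman} therefore give
\begin{equation}\label{eq:tail}
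\Delta(J)\le\tfrac72\big(\nu(J_0)+\omega\,\nu(J)\big).
\end{equation}
The mirror statement holds for right tail intervals.

Let $N_v$ be the set of points within distance $R$ of an endpoint of $I_v$. If $|v|\ge L-1$, then $I_v$ is a tail interval, so
\[
\Delta(I_v)\le\tfrac72\big(\nu(N_v)+\omega\,\nu(I_v)\big).
\]
If $|v|<L-1$, the complement of $I_v$ consists of two tail intervals, of total probability at most $\Lambda(-1)+\Lambda(-L)\le1/2$. By Lemma~\ref{lem:bregman}(ii) and \eqref{eq:tail},
\[
\Delta(I_v)\le6\Delta(\R\setminus I_v)\le21\big(\nu(N_v)+\omega\,\nu(\R)\big).
\]
Substitute these bounds into \eqref{eq:windows}. The claim follows from $\int\nu(N_v)\,dv\le4R\,\nu(\R)$ and $\int\nu(I_v)\,dv=2L\,\nu(\R)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(i) follows from Lemmas~\ref{lem:order} and~\ref{lem:dominate}.

(ii) We have $R/L=1/m$. For the two choices of $\Phi$, the quantity $\omega(4e^{-R})$ equals $4^{1/m}e^{-m^2}$ and $4(n+1)e^{-m^3}$ respectively. So Lemma~\ref{lem:source} gives $\eta^M_\Phi(\sS)=O(1/m)$.

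For $\sT$, we have $\E[XX^{\mathsf T}]=\mt I$, while $\E[XX^{\mathsf T}|Y]$ has entries $s_is_j1[h_i=h_j]$. The latter matrix has trace $n$ and rank at most $K$. Put $\gamma=1/m$ and $p=1+\gamma$. For $\Phi(t)=t^p$, take $\mt F(x)=xx^{\mathsf T}$. Jensen's inequality over the $K$ largest eigenvalues gives
\[
\eta^M_\Phi(\sT)\ge\frac{(n/K)^\gamma-1}{n^\gamma-1}\ge K^{-\gamma}-n^{-\gamma}\ge1-\frac{12\log m}m-2^{-m}.
\]
For $\Phi(t)=t\log t$, take $\mt F(x)=\mt I+xx^{\mathsf T}$, whose spectrum lies in $[1,n+1]$. Then
\[
\HPhi(\mt F)=\frac{n+1}n\log(n+1)-\log4\le\log n,\qquad\HPhi(\E[\mt F|Y])\ge\log\frac nK-\log4 .
\]
Thus $\eta^M_\Phi(\sT)\ge1-\log(4K)/\log n$.

(iii) Let $P$ be the law of $\sT$, and let $Q$ be a law on the same alphabets generated locally from copies of $\sS$. Take $\Phi(t)=t^p$. By (ii) and Lemma~\ref{lem:tensor}, $\eta\defeq\eta^M_\Phi(Q)=O(1/m)$. Define
\[
A=\{x:Q(x)\le\sqrt n\,P(x)\},\qquad\mathcal E=\{(x,y):x\in A,\ P(x,y)>0\}.
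\]
Then $P(\mathcal E)\ge1-n^{-1/2}$.

From now on, expectations are under $Q$. Let $\mt F(x)=1_A(x)xx^{\mathsf T}$ and $\mt G=\E[\mt F|Y]$. Since $\E[\mt F]\preceq\sqrt n\,\mt I$ and $\nortr\E[\mt F]\le1$,
\[
\E[\nortr\mt G^p]\le\nortr(\E[\mt F])^p+\eta\HPhi(\mt F)\le n^{\gamma/2}+\eta n^\gamma .
\]
Let $\mt\Pi_y$ be the orthogonal projection onto the span of $\{x:P(x,y)>0\}$. Its rank is at most $K$, and $\nortr(\mt F(x)\mt\Pi_y)=1$ on $\mathcal E$. By H\"older's inequality,
\[
Q(\mathcal E)\le\E[\nortr(\mt G\mt\Pi_Y)]\le\big(n^{\gamma/2}+\eta n^\gamma\big)^{1/p}\Big(\frac Kn\Big)^{\gamma/p}=\big(K^\gamma(2^{-m/2}+\eta)\big)^{1/p}.
\]
This is $O(1/m)$, because $K^\gamma$ and $m^{1-1/p}$ are bounded. Hence $P(\mathcal E)-Q(\mathcal E)\ge1-O(1/m)$.
\end{proof}

\begin{remark}
For $t\log t$, the theorem has a mutual information form. The quantum system $U$ with states $\mt\rho_x=(\mt I+xx^{\mathsf T})/(2n)$ satisfies $\mt\rho_x\preceq(n+1)\mt\rho_{x'}$ for all $x,x'$. Under $\sT$ it achieves $I(U;Y)\ge(1-o(1))I(U;X)$. In contrast, every classical $U\to X\to Y$ with $p(u|x)\le(n+1)p(u|x')$ has $I(U;Y)\le(C/m)I(U;X)$. To see this, rescale each function $x\mapsto p(u|x)$ into $[1,n+1]$ and use the homogeneity of $\HPhi$.
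\end{remark}

\section{The hypercontractivity ribbon}

Now let $\Phi(t)=t\log t$ on $[0,\infty)$, and write $\eta$ and $\eta^M$ for the two constants. Part (i) below shows that the unbounded ratio in Remark~\ref{rem:unbounded} disappears when the restriction on the domain is removed. Part (ii) needs no bound on the density.

\begin{theorem}\label{thm:kl}
There is an absolute constant $C$ such that the following hold for every source $(X,Y)$.
\begin{enumerate}[\rm(i)]
\item If $p_{XY}\le B\,p_Xp_Y$, then $\eta\le\eta^M\le CB\eta$.
\item Every quantum system $U$ prepared from $X$ satisfies $I(U;Y)^2\le2\eta\,I(U;X)\,I(X;Y)$.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:kl}. Part (i) rests on van Handel's convex-order form \cite{vH} of Talagrand's subgaussian comparison theorem. We do not know whether $\eta^M=\eta$ for all sources, or even whether $\eta^M/\eta$ is bounded when $B$ is not.

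\appendix

\section{Proof of Lemma~\ref{lem:bregman}}\label{app:bregman}

We use monotonicity of the Hessian in its base point, as Gao and Rouz\'e \cite{GR} do for relative entropy. Let $p=1$ stand for $t\log t$. The resolvent representation of $\Phi'$ gives, with $c_p>0$,
\[
\|\mt H\|_{\mt C}^2\defeq\frac{d^2}{dt^2}\nortr\Phi(\mt C+t\mt H)\Big|_{t=0}=c_p\int_0^\infty s^{p-1}\,\nortr\big[(\mt H(\mt C+s\mt I)^{-1})^2\big]\,ds .
\]
This is nonincreasing in $\mt C$ in the semidefinite order, and homogeneous of degree $p-2$ in $\mt C$.

Along a segment $\mt C_t=(1-t)\mt C_0+t\mt C_1$, put $g(t)=\|\mt C_1-\mt C_0\|^2_{\mt C_t}$. For $t\le t'$ we have $\mt C_t\succeq(t/t')\mt C_{t'}$, so $t^{2-p}g(t)$ is nondecreasing. Applying this in both directions, and using $p\ge1$, we find that
\begin{equation}\label{eq:monotone}
t\,g(t)\ \text{is nondecreasing},\qquad(1-t)g(t)\ \text{is nonincreasing}.
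\end{equation}

(i) Use the segment from $\mt\Sigma$ to $\mt A$. Taylor's formula gives
\[
D(\mt A\|\mt\Sigma)=\int_0^1(1-t)g(t)\,dt,\qquad D(\mt C_{1/2}\|\mt\Sigma)=\int_0^1\frac{(1/2-t)_+}{1-t}\,(1-t)g(t)\,dt .
\]
The weight $(1/2-t)_+/(1-t)$ is nonincreasing, and its integral is $(1-\log2)/2>1/7$. Now apply \eqref{eq:monotone} and Chebyshev's integral inequality.

(ii) Use the segment from $\mt B$ to $\mt A$, so that $\mt\Sigma=\mt C_\theta$. By \eqref{eq:monotone},
\begin{align*}
D(\mt B\|\mt\Sigma)&=\int_0^\theta t\,g(t)\,dt\le\theta^2g(\theta),\\
D(\mt A\|\mt\Sigma)&=\int_\theta^1(1-t)g(t)\,dt\ge\theta g(\theta)\int_{1/2}^1\frac{1-t}t\,dt\ge\frac{\theta g(\theta)}6 .
\end{align*}

(iii) On the segment from $\mt\Sigma$ to $\mt A$, we have $D(\mt C_\lambda\|\mt\Sigma)=\lambda^2\int_0^1(1-t)g(\lambda t)\,dt$. For a power, $g(\lambda t)\le\lambda^{p-2}g(t)$. For $t\log t$ on $[1,M]$, the relation $\mt C_{\lambda t}\succeq\mt I\succeq\mt C_t/M$ gives $g(\lambda t)\le Mg(t)$. \qed

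\section{Proof of Theorem~\ref{thm:kl}}\label{app:kl}

(i) We use the following result \cite[Corollary 1.2]{vH}. There is an absolute constant $c$ such that, if a centered random vector $\varphi$ satisfies $\Pr(|\langle z,\varphi\rangle|>t)\le2e^{-t^2/2}$ for all unit vectors $z$ and all $t\ge0$, then $\varphi=c\,\E[\Gamma|\varphi]$ for some coupling with a standard Gaussian vector $\Gamma$.

Define the centered vector $\varphi(X)$, indexed by $y$, by
\[
\varphi_y(x)=\sqrt{p(y)}\Big(\frac{p(x,y)}{p(x)p(y)}-1\Big).
\]
If $f(X)\ge0$ has mean $1$, then $\E[f|Y]\le B$. Since $\Phi''\ge1/B$ on $(0,B]$,
\[
|\E[f\varphi]|^2=\Var(\E[f|Y])\le2B\HPhi(\E[f|Y])\le2B\eta\HPhi(f).
\]
The Gibbs variational principle then gives
\[
\log\E[e^{\langle z,\varphi\rangle}]=\sup_f\big(\langle z,\E[f\varphi]\rangle-\HPhi(f)\big)\le B\eta|z|^2/2.
\]
By Chernoff's bound and the cited result, $\varphi=c\sqrt{B\eta}\,\E[\Gamma|X]$, where we take $\Gamma$ and $X$ conditionally independent given $\varphi$.

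Let $\mt F(X)$ be positive definite with mean $\mt\Sigma$. By \eqref{eq:monotone}, $D(\mt A\|\mt\Sigma)\le\|\mt A-\mt\Sigma\|_{\mt\Sigma}^2$. Hence
\begin{equation}\label{eq:gauss}
\HPhi(\E[\mt F|Y])\le\sum_y\|\E[\varphi_y\mt F]\|_{\mt\Sigma}^2=c^2B\eta\sum_y\|\E[\Gamma_y\mt F]\|_{\mt\Sigma}^2 .
\end{equation}
Now let $\epsilon_j$ be mutually independent uniform signs, coupled arbitrarily with $X$. Convexity of $\mt C\mapsto\|\mt H\|^2_{\mt C}$ \cite{CH} and the matrix ribbon of independent variables \cite{WG1} give
\[
\sum_j\|\E[\epsilon_j\mt F]\|_{\mt\Sigma}^2\le2\sum_j\HPhi(\E[\mt F|\epsilon_j])\le2\HPhi(\mt F).
\]
By Cauchy--Schwarz, the same bound holds for normalized sums of the signs over disjoint blocks. By the central limit theorem, such sums can be coupled to converge to $\Gamma$ in $L^2$. So the last sum in \eqref{eq:gauss} is at most $2\HPhi(\mt F)$, and $\eta^M\le2c^2B\eta$.

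(ii) Let $Y_1,\dots,Y_k$ be copies of $Y$ that are conditionally independent given $X$. Subadditivity of entropy conditioned on $U$ gives
\[
kI(U;Y)\le I(U;Y^k)+\sum_{j=1}^kI(Y^{j-1};Y_j).
\]
The scalar SDPI gives $I(Y^{j-1};Y_j)\le\eta I(Y^{j-1};X)\le\eta(j-1)I(X;Y)$. Therefore
\[
I(U;Y)\le\frac{I(U;X)}k+\frac{k-1}2\,\eta I(X;Y).
\]
If $I(U;X)$ or $\eta I(X;Y)$ vanishes, then $I(U;Y)=0$. Otherwise take $k=\big\lceil\sqrt{2I(U;X)/(\eta I(X;Y))}\,\big\rceil$. \qed

\end{document}
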